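# Optimal Kernel Learning Can Require Nearly Quadratic Memory and Communication

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how much memory and communication are needed for the optimal learning rate in kernel regression. Let $N$ be the number of data, $\zeta\in(0,1/2]$ the regularity, $\gamma\in(0,1]$ the capacity exponent, and $m=N^{\gamma/(2\zeta+\gamma)}$ the usual sketch dimension. Labels are bounded, and learners may use a shared random seed. One pass with $\mathcal O(m^2\log N)$ bits always gives the optimal rate, and $\mathcal O(m\log N)$ bits suffice if $2\zeta+\gamma\ge1$. We prove that this saving can become impossible below that boundary. For the linear kernel on the unit ball of $\ell_2$, if $\gamma<1/6$ and $2\zeta+3\gamma\le1$, every one-pass learner with $m^{2-8\gamma}$ bits misses the optimal rate by a power of $N$ in the worst case. So does every interactive protocol that splits the data evenly among at least $m^{2\gamma}$ machines and exchanges at most $m^{2-6\gamma}$ bits. The main ingredient is a polynomial memory–sample trade-off for least squares. With Gaussian data of dimension $2d$ and condition number $\mathcal O(d^2)$, constant accuracy from $N\ge d$ independent examples, $P$ passes in a fixed order, and $B$ bits of memory requires $N\sqrt{PB}=\Omega(d^2/\log^2d)$.

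## 1 Introduction

Scalable kernel methods aim to keep the accuracy of kernel ridge regression (KRR) while storing and transmitting much less than the data. Yin, Liu, and Meng (2022) pursue this by combining randomized sketching, divide-and-conquer, and communication rounds. For regularity $\zeta\in[1/2,1]$, they use sketch dimension $m=N^{\gamma/(2\zeta+\gamma)}$ and messages of length $\mathcal O(m)$. They compare methods by their time, space, communication, and admissible number of machines.

Such comparisons list upper bounds and leave open which costs are necessary. A sketched predictor has $m$ coefficients, whereas its normal equations have $m^2$ entries. It is natural to hope that a better sketch, optimizer, or communication strategy always brings the cost close to $m$. The hope is especially plausible for independent examples, because a learner that discards one can expect others like it.

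We show that this hope fails for some problems with $\zeta<1/2$, whatever the algorithm. There are three contributions. 1) For Gaussian least squares with condition number $\mathcal O(d^2)$, we prove that a one-pass learner with $d^{2-2\delta}$ bits needs $d^{1+\delta}/\log^2d$ examples for constant accuracy, up to a constant factor. With unrestricted memory, $\mathcal O(d)$ examples suffice. To our knowledge, this is the first polynomial separation for least squares with independent examples and memory polynomially larger than the dimension. 2) We derive memory and communication lower bounds for kernel learning under the regularity and capacity assumptions. For a worst-case bounded kernel, they are polynomially larger than $m$ when $\gamma<1/6$ and $2\zeta+9\gamma/4<1$. For every fixed $\zeta<1/2$, their exponents tend to 2 as $\gamma\to0$. 3) We give upper bounds showing that exponent 2 cannot be exceeded, and that the memory exponent is at most 1 when $2\zeta+\gamma\ge1$.

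Section 2 reviews earlier work, and Section 3 defines the models. Section 4 describes the hard instances, and Section 5 states and discusses the theorems. All proofs are in the Appendix.

## 2 Related Work

Distributed KRR was analyzed by Zhang, Duchi, and Wainwright (2015). Communication rounds were added by Lin, Wang, and Zhou (2020) and combined with sketching by Yin, Liu, and Meng (2022). These results assume that the target belongs to the kernel space. Under the same assumption, Rudi et al. (2018) obtain optimal rates with space nearly quadratic in the effective dimension. Lin and Cevher (2020) allow $\zeta<1/2$ and obtain optimal distributed rates, up to a logarithm, when $2\zeta+\gamma>1$. They suggest that this condition is necessary for distributing to save computation. For the hard problems $2\zeta+\gamma<1$, Pillaud-Vivien, Rudi, and Bach (2018) show that several passes improve the guarantees of stochastic gradient descent. These papers analyze particular algorithms.

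Raz (2016) proved an exponential memory–sample trade-off for parity learning. For regression with isotropic Gaussian inputs, Sharan, Sidford, and Valiant (2019) proved that subquadratic memory requires $\Omega(d\log\log(1/\varepsilon))$ examples for error $\varepsilon$. They conjectured that ill-conditioned designs force a loss polynomial in the condition number. Dagan, Kur, and Shamir (2019) proved quadratic space bounds for a given stream of about $d$ equations. The polynomial trade-offs of Marsden et al. (2022) concern convex optimization through a first-order oracle.

Quadratic communication bounds for least squares are known when an adversary chooses the local data (Arjevani and Shamir 2015; Ghadiri et al. 2024). For identically distributed data, the standard information bounds for estimating $d$ parameters give about $d$ bits per machine (Braverman et al. 2016; Barnes, Han, and Özgür 2020).

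## 3 Preliminaries

### 3.1 Kernel Regression

Let $\mathcal X$ be the unit ball of $\ell_2$ and $K(x,x')=\langle x,x'\rangle$. Every kernel bounded by 1 with a separable feature space reduces to this one through its feature map. The data are $N$ independent examples from a distribution $\rho$, with regression function $f_\rho(x)=\mathbb E[y\mid x]$. Write $\|\cdot\|_\rho$ for the norm of $L^2_{\rho_X}$, $\mathcal L$ for the integral operator of $K$, and $\mathcal T=\mathbb E[x\otimes x]$.

The *risk* of a learner is $\mathbb E(\hat f(x)-f_\rho(x))^2$. The expectation is over the data, the learner's randomness, and an independent test input $x$. Predictions need not be linear in $x$.

### 3.2 Streaming and Distributed Learners

All learners have free access to a random seed independent of the data. Local computations are arbitrary measurable maps.

A *streaming learner* reads the examples $P$ times in the same order and keeps $B\ge1$ bits between examples. Each update may depend on the state, the current example, the time, and the seed. The prediction depends on the final state, the seed, and the test input.

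In a *distributed learner*, $p$ machines hold disjoint parts of the data, and one further party holds the test input. They write at most $S$ bits in total on a public board, in any number of rounds. The board and the seed determine who writes next. The further party then predicts from its input, the board, and the seed. This allows the machines to take part in prediction.

A streaming learner yields a distributed one by cutting the stream into $p$ consecutive blocks and writing the state after each block. This uses

$$S\le pPB. \tag{1}$$

A *test* is a protocol of the same kind that accepts or rejects according to the final board and the seed. For a fixed seed there are at most $2^S$ final boards. The inputs that produce a given board form a product set, with one factor per party.

## 4 The Proposed Construction

Fix $A=10^{12}$ and $c_0=10^{-6}$. No constant in this paper is optimized.

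### 4.1 Covariances with a Missing Eigenvalue

Let $t_j=1+Aj^2$ for $0\le j\le d$. Let $\Lambda_j$ be the $d\times d$ diagonal matrix containing all these numbers except $t_j$. In *instance $j$*, a unitary matrix $U$ is drawn from Haar measure. The parties then receive independent circular complex Gaussian vectors with covariance $\Sigma=U\Lambda_jU^*$.

The smallest eigenvalue exceeds $A$ in instance 0 and equals 1 in all other instances. The next result shows that this cannot be detected reliably with little communication.

**Proposition 1.** *Consider a test with $R$ parties, each holding at most $c_0d$ vectors, that writes at most $S$ bits. Let $F_j$ be its acceptance probability in instance $j$. If $R(S+d)\le c_0d^2$, then*

$$F_0\le2\sum_{j=1}^dF_j+Ad^2\,4^{-d}.$$

### 4.2 From Eigenvalues to Labels

Given a complex vector $z$ with covariance $\Sigma$, put $\xi=\sqrt2(\operatorname{Re}z,\operatorname{Im}z)\in\mathbb R^{2d}$. Its covariance $C$ has the eigenvalues of $\Sigma$, each twice. Draw one vector $b$ uniformly from the sphere $\|b\|^2=10^8d$. Turn each $\xi$ into a labeled example by drawing an independent label:

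$$y\sim N(0,1),\qquad x=\xi+yb. \tag{2}$$

Given $\Sigma$ and $b$, the pair $(x,y)$ is jointly Gaussian, and

$$\operatorname{Var}(y\mid x)=\frac1{1+s},\qquad s=b^\top C^{-1}b. \tag{3}$$

For most $b$, the label is almost unpredictable in instance 0 and almost determined by $x$ in the other instances. An accurate learner therefore yields a test.

## 5 Theoretical Analysis

### 5.1 Basic Assumptions

Let $0<\zeta\le1/2$ and $0<\gamma\le1$. The class $\mathcal P(\zeta,\gamma)$ consists of the distributions satisfying the following.

**Assumption 1 (Bounded labels).** $|y|\le1$ almost surely.

**Assumption 2 (Regularity).** $f_\rho=\mathcal L^\zeta g$ for some $g$ with $\|g\|_\rho\le1$.

**Assumption 3 (Capacity).** $\operatorname{tr}(\mathcal T(\mathcal T+uI)^{-1})\le u^{-\gamma}$ for all $u>0$.

Throughout, put

$$\lambda=N^{-\frac1{2\zeta+\gamma}},\qquad m=\lambda^{-\gamma}.$$

Then $m/N=\lambda^{2\zeta}=N^{-2\zeta/(2\zeta+\gamma)}$ is the usual optimal rate.

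### 5.2 Memory Sufficient for the Optimal Learning Rate

The first theorem is a baseline assembled from standard tools.

**Theorem 1.** *Risk $\mathcal O(m/N)$ is attained uniformly on $\mathcal P(\zeta,\gamma)$:*

*(a) in one pass with $\mathcal O(m^2\log N)$ bits, and also in one round with $\mathcal O(m^2\log N)$ bits per machine;*

*(b) in one pass with $\mathcal O(m\log N)$ bits, if $2\zeta+\gamma\ge1$.*

### 5.3 Lower Bounds for Gaussian Least Squares

Let $\mathcal G_d$ consist of the centered jointly Gaussian laws on $\mathbb R^{2d}\times\mathbb R$ with

$$\mathbb Ey^2=1,\qquad I\preceq\operatorname{Cov}(x)\preceq2Ad^2I.$$

**Theorem 2.** *There are absolute constants $c,d_0>0$ with the following property. Let $d\ge d_0$, and suppose a learner has risk at most $1/2$ on every law in $\mathcal G_d$.*

*(a) If it is distributed and each machine holds at most $c_0d$ examples, then*

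$$p(S+d)\ge\frac{cd^2}{\log^2d}.$$

*(b) If it is a streaming learner and $N\ge d$, then*

$$N\sqrt{PB}\ge\frac{cd^2}{\log^2d}.$$

**Remark 1.** The zero predictor has risk at most 1, and ordinary least squares reaches $1/2$ with $\mathcal O(d)$ examples. A one-pass learner with $d^{1+o(1)}$ bits needs $d^{3/2-o(1)}$ examples for the same guarantee. This establishes a polynomial loss of the kind conjectured by Sharan, Sidford, and Valiant (2019), for prediction with noisy labels at condition number of order $d^2$. It does not establish such a loss at every condition number.

### 5.4 Lower Bounds for Kernel Learning

Define

$$\nu=\min\left\{\frac1{1+2\gamma},\ \frac{1-2\zeta}{3\gamma}\right\}.$$

**Theorem 3.** *Suppose $\gamma<1/6$ and $2\zeta+9\gamma/4<1$, which is equivalent to $\nu>3/4$. For every $\epsilon\in(0,1/2]$ there is $\delta>0$ such that, for all large $N$, each learner below has risk at least $N^\delta\,m/N$ on some $\rho\in\mathcal P(\zeta,\gamma)$:*

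*(a) every streaming learner with $PB\le m^{4\nu-2-\epsilon}$;*

*(b) every distributed learner with $p\ge m^{1-\nu+\epsilon}$ machines, at most $\lceil N/p\rceil$ examples per machine, and $S\le m^{3\nu-1-\epsilon}$.*

**Remark 2.** If $\gamma<1/6$ and $2\zeta+3\gamma\le1$, then $\nu=1/(1+2\gamma)>1-2\gamma$. Part (a) then covers $PB\le m^{2-8\gamma}$, and part (b) covers $p\ge m^{2\gamma}$ with $S\le m^{2-6\gamma}$. Thus the exponent of $m$ in the required one-pass memory is at most 1 at $2\zeta=1-\gamma$, and at least $2-8\gamma$ at $2\zeta=1-3\gamma$.

**Remark 3.** Suppose each of about $m^{1-\nu+\epsilon}$ machines sends $m^{1+o(1)}$ bits per round, and the further party sends no more. Under the hypotheses of Theorem 3, the optimal rate requires $m^{4\nu-3-2\epsilon-o(1)}$ rounds. For small $\epsilon$, this is a positive power of $N$.

### 5.5 Compared with the Related Works

**Comparisons of Memory and Sample Size.** Table 1 lists the closest results for least squares.

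*Table 1: One-pass least squares in dimension $\Theta(d)$. Tildes hide logarithms.*

| Result | Setting | Memory | Conclusion |
|---|---|---|---|
| Sharan, Sidford, and Valiant (2019) | Isotropic Gaussian, error $\varepsilon$ | $o(d^2)$ bits | $N=\Omega(d\log\log(1/\varepsilon))$ |
| Dagan, Kur, and Shamir (2019) | About $d$ given equations | $B$ bits | $B=\Omega(d^2)$ |
| Jain et al. (2018), applied to $\mathcal G_d$ | Constant risk | $\mathcal O(d)$ reals | $N=\tilde{\mathcal O}(d^2)$ suffices |
| Theorem 2 | $\mathcal G_d$, risk $1/2$, $N\ge d$ | $B$ bits | $N=\tilde\Omega(d^2/\sqrt B)$ |

**Proof Techniques.** All machines sample from the same distribution, so there is no evident way to divide the unknown matrix among them as in a communication game. We instead regard the acceptance probability as a smooth function of $\Sigma$. We show that a low-communication test is almost annihilated by the order-$d$ differential operator $\det(\partial/\partial\Sigma)$. Integrating over interlacing eigenvalues turns this into a linear relation among $F_0,\dots,F_d$.

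Several ideas come from earlier work. Braverman et al. (2020) obtained query lower bounds for regression through the smallest eigenvalue. Sun and Wang (2012) used a signed combination of input distributions to bound the communication needed for singularity over finite fields. Lemma 1 belongs to the family of fermionic density estimates of Yang (1962) and Christiansen (2024), and Lemma 2 uses standard Gaussian decoupling. Identity (8) is due to Harish-Chandra (1957). The new steps are Lemma 3 and its use in Proposition 1.

## 6 Conclusions

For some regularity and capacity exponents, the optimal learning rate requires memory and communication close to the size of the sketched normal equations. No sketch or optimizer avoids this in the models of Section 3.2. The kernel lower bounds concern a worst-case kernel and require $\gamma<1/6$, and the streaming bounds do not cover reshuffling between passes. The exact exponents remain open, including the gap between $d^{3/2}$ and $d^2$ examples at nearly linear memory.

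## Appendix

### A Two Inequalities for Exterior Products

Exterior algebras carry the inner product in which the monomials formed from an orthonormal basis are orthonormal. Forms of even degree commute.

**Lemma 1.** *If $\alpha$ and $\beta$ have degrees $a$ and $b$, then*

$$\|\alpha\wedge\beta\|^2\le2^{(a+b)/2}\|\alpha\|^2\|\beta\|^2.$$

*Consequently, if $Q_t$ has degree $2r_t$, and $w_t>0$ satisfy $\sum_tw_t=1$, then*

$$\Big\|\bigwedge_tQ_t\Big\|^2\le\prod_t(2/w_t)^{r_t}\|Q_t\|^2. \tag{4}$$

*Proof.* Identify forms isometrically with antisymmetric tensors. For another pair $\tilde\alpha,\tilde\beta$ of degrees $a,b$,

$$\langle\alpha\wedge\beta,\tilde\alpha\wedge\tilde\beta\rangle=\frac1{a!\,b!}\sum_\pi\operatorname{sgn}(\pi)\langle\alpha\otimes\beta,\pi(\tilde\alpha\otimes\tilde\beta)\rangle,$$

where $\pi$ permutes the $a+b$ slots. Exactly $a!\,b!\binom al\binom bl$ permutations move $l$ slots from the first block to the second. By antisymmetry, each contributes the same amount as the permutation $\tau_l$ that swaps $l$ fixed pairs of slots between the blocks. Hence

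$$\langle\alpha\wedge\beta,\tilde\alpha\wedge\tilde\beta\rangle=\sum_l(-1)^l\binom al\binom bl\langle\alpha\otimes\beta,\tau_l(\tilde\alpha\otimes\tilde\beta)\rangle. \tag{5}$$

Normalize $\|\alpha\|=\|\beta\|=1$ and put $h_l=\binom al\binom bl\langle\alpha\otimes\beta,\tau_l(\alpha\otimes\beta)\rangle$. Flatten $\alpha,\beta$ into matrices $X,Y$ whose rows are indexed by the swapped slots. The last inner product equals $\|X^*Y\|_F^2$, so $h_l\ge0$. Therefore $\|\alpha\wedge\beta\|^2\le\sum_lh_l$.

For a unit vector $u\in\mathbb R^2$, let $\alpha[u]$ be the image of $\alpha$ under the map induced by $x\mapsto x\otimes u$. If $u,v$ are orthonormal, (5) shows that $\alpha[u]\wedge\beta[v]$ has norm 1. Take the second orthonormal pair $\tilde u=(u+v)/\sqrt2$, $\tilde v=(v-u)/\sqrt2$. Then

$$\langle u,\tilde u\rangle^{a-l}\langle u,\tilde v\rangle^l\langle v,\tilde u\rangle^l\langle v,\tilde v\rangle^{b-l}=(-1)^l2^{-(a+b)/2}.$$

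So (5) and Cauchy–Schwarz give

$$2^{-(a+b)/2}\sum_lh_l=\langle\alpha[u]\wedge\beta[v],\ \alpha[\tilde u]\wedge\beta[\tilde v]\rangle\le1.$$

This proves the first claim. By Kraft's inequality, there is a binary tree in which leaf $t$ has depth at most $\lceil\log_2(1/w_t)\rceil$. Multiply the $Q_t$ along this tree and apply the first claim at each internal node. Leaf $t$ contributes $2^{r_t}$ at each ancestor, which proves (4). ∎

Now take orthonormal generators $e_1,\dots,e_d,e'_1,\dots,e'_d$. A form has *type $(r,r)$* if each of its monomials has $r$ unprimed and $r$ primed generators. Identify $u\in\mathbb C^d$ with $\sum_au_ae_a$, and write $u'=\sum_au_ae'_a$. For $z,z_1,\dots,z_n\in\mathbb C^d$, define

$$\omega(z)=\sum_{a,b}(\bar z_az_b-\delta_{ab})\,e_a\wedge e'_b,\qquad H_r=\sum_{T\subseteq[n],\,|T|=r}\ \bigwedge_{i\in T}\omega(z_i).$$

**Lemma 2.** *Let the $z_i$ be independent standard complex Gaussian vectors, and let $E$ be an event of probability $\mu$. For all integers $k\ge1$ and $r\ge0$,*

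$$\|\mathbb E[\mathbf 1_EH_r]\|\le\mu^{1-\frac1{2k}}\big[4e^2(r+k)(n+k)\big]^{r/2}.$$

*Proof.* The case $r=0$ is immediate. For $r\ge1$, by duality and Hölder's inequality, it suffices to bound the $L^{2k}$ norm of $\langle V,H_r\rangle$ for a unit form $V$ of type $(r,r)$.

*A moment bound.* If $g$ is standard complex Gaussian and $M$ is linear or antilinear, then

$$\mathbb E\|Mg\|^{2k}\le(\|M\|_F^2+k\|M\|_{\rm op}^2)^k. \tag{6}$$

Indeed, $Y=\|Mg\|^2$ has the law of $\sum_i\sigma_iX_i$, where the $X_i$ are independent unit exponentials and the $\sigma_i$ are the squared singular values. Integration by parts gives

$$\mathbb EY^{l+1}=\Big(\sum_i\sigma_i\Big)\mathbb EY^l+l\,\mathbb E\Big[Y^{l-1}\sum_i\sigma_i^2X_i\Big]\le\Big(\sum_i\sigma_i+l\max_i\sigma_i\Big)\mathbb EY^l.$$

Iteration proves (6).

*Decoupling.* Take independent copies $\tilde z_i$ and set

$$u_i=\overline{(z_i+\tilde z_i)}/\sqrt2,\qquad v_i=(z_i-\tilde z_i)/\sqrt2.$$

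These are independent standard complex Gaussian vectors, and $\omega(z_i)=2\,\mathbb E_{\tilde z}[u_i\wedge v_i']$. Assign each index independently and uniformly to one of $r$ classes $I_1,\dots,I_r$. Put $\Theta_j=\sum_{i\in I_j}u_i\wedge v_i'$. A fixed $r$-set meets every class with probability $r!/r^r\ge e^{-r}$, so

$$H_r=2^r\frac{r^r}{r!}\,\mathbb E_{\tilde z,I}[\Theta_r\wedge\cdots\wedge\Theta_1]. \tag{7}$$

*Successive contraction.* Fix the classes and write $n_j=|I_j|$. Let $\iota_u$ be the adjoint of exterior multiplication by $u$. Its operator norm is at most $\|u\|$. If every monomial of $W$ has $j$ unprimed generators, then $\sum_a\|\iota_{e_a}W\|^2=j\|W\|^2$. The same holds for primed generators.

Set $V_r=V$. For $j=r,\dots,1$, define

$$W_i=\iota_{u_i}V_j\quad(i\in I_j),\qquad V_{j-1}=\sum_{i\in I_j}\iota_{v_i'}W_i.$$

Then $V_j$ has type $(j,j)$ and is independent of the variables in class $j$. Also $|V_0|=|\langle V,\Theta_r\wedge\cdots\wedge\Theta_1\rangle|$.

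Given the $W_i$, the map $(v_i)\mapsto V_{j-1}$ has squared Frobenius norm $j\sum_i\|W_i\|^2$. By Cauchy–Schwarz, its squared operator norm is at most $\sum_i\|W_i\|^2$. Given $V_j$, the map $(u_i)\mapsto(W_i)$ has squared Frobenius norm $n_jj\|V_j\|^2$ and squared operator norm at most $\|V_j\|^2$. Two applications of (6) give

$$\mathbb E\big[\|V_{j-1}\|^{2k}\mid V_j\big]\le[(j+k)(n_jj+k)]^k\|V_j\|^{2k}.$$

Since $\sum_jn_j=n$, the AM–GM inequality gives $\prod_j(n_jr+k)\le(n+k)^r$. Thus $\|V_0\|_{L^{2k}}\le[(r+k)(n+k)]^{r/2}$. Jensen's inequality in (7) adds a factor of at most $(2e)^r$. ∎

### B Proof of Proposition 1

The claim is linear in the $F_j$, so fix the seed. Let $F(\Sigma)$ be the acceptance probability at covariance $\Sigma\succ0$. This is a smooth function on the positive definite Hermitian matrices. Define commuting Wirtinger derivatives by $dF=\sum_{a,b}(\partial_{ab}F)\,d\Sigma_{ab}$, and put $\Omega=\det(\partial_{ab})$.

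**Lemma 3.** *Under the hypotheses of Proposition 1, every $\Sigma\succ0$ satisfies*

$$|\Omega F(\Sigma)|\le\frac{4^{-d}\,d!}{\det\Sigma}.$$

*Proof.* For any $\Sigma_0\succ0$, the function $\Sigma\mapsto F(\Sigma_0^{1/2}\Sigma\Sigma_0^{1/2})$ is the acceptance probability of a test with the same resources. Applying $\Omega$ to it at $I$ gives $\det(\Sigma_0)\,\Omega F(\Sigma_0)$. It therefore suffices to consider $\Sigma=I$.

The operator $\mathcal D=\sum_{a,b}e_a\wedge e'_b\,\partial_{ab}$ is a derivation on functions with values in the even forms, and

$$\frac{\mathcal D^dF}{d!}=(\Omega F)\bigwedge_{a=1}^d(e_a\wedge e'_a).$$

Let $\varphi_\Sigma(z)$ be the complex Gaussian density. Direct differentiation gives $\mathcal D\varphi_\Sigma(z)|_{\Sigma=I}=\omega(z)\varphi_I(z)$. Moreover, $\mathcal D^2\varphi_\Sigma(z)=0$. To see this, use Fourier inversion to write the density as an integral of the functions $e^{-\xi^*\Sigma\xi}$, with coefficients independent of $\Sigma$. On each of them, $\mathcal D$ acts by multiplication by $-\bar\xi\wedge\xi'$, whose square is zero.

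For a final board $\pi$, let $\prod_tE_{\pi,t}$ be its set of inputs and $\mu_\pi$ its probability at $\Sigma=I$. Let $H_r^{(t)}$ be the form $H_r$ built from the vectors of party $t$. Since no density can be differentiated twice, Leibniz's rule gives

$$\frac{\mathcal D^dF(I)}{d!}=\sum_{\pi\text{ accepting}}\ \sum_{r_1+\dots+r_R=d}\ \bigwedge_{t=1}^R\mathbb E\big[\mathbf 1_{E_{\pi,t}}H^{(t)}_{r_t}\big].$$

Put $k=\lfloor S/d\rfloor+1$ and $n=\lfloor c_0d\rfloor$. Apply Lemma 2 to each factor, and apply (4) with $w_t=(r_t+k)/(d+Rk)$. The factors $r_t+k$ cancel, so each term has norm at most

$$\mu_\pi^{1-\frac1{2k}}\big[8e^2(d+Rk)(n+k)\big]^{d/2}.$$

The hypothesis gives $Rk\le c_0d$. Hence $d+Rk\le2d$ and $n+k\le2c_0d$. It also gives $R\le d$, so there are at most $\binom{d+R-1}{d}\le4^d$ tuples $(r_t)$. By concavity,

$$\sum_\pi\mu_\pi^{1-1/(2k)}\le2^{S/(2k)}\le2^{d/2}.$$

Using $d^d\le e^dd!$, we conclude that

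$$|\Omega F(I)|\le(1024e^4c_0)^{d/2}d!\le4^{-d}d!.\qquad∎$$

*Passing to eigenvalues.* For $u\in(0,\infty)^d$, put

$$\bar F(u)=\mathbb E_UF(U\operatorname{diag}(u)U^*),\qquad\Delta(u)=\prod_{i<j}(u_j-u_i).$$

Harish-Chandra's radial formula states that, for smooth $F$,

$$\partial_{u_1}\cdots\partial_{u_d}\big(\Delta(u)\bar F(u)\big)=\Delta(u)\,\mathbb E_U(\Omega F)(U\operatorname{diag}(u)U^*). \tag{8}$$

It can be checked as follows. Take $F(\Sigma)=e^{\operatorname{tr}(Z\Sigma)}$, where $Z$ is Hermitian with distinct eigenvalues $z_i$. The Harish-Chandra–Itzykson–Zuber integral says that $\Delta(u)\bar F(u)$ is a multiple of $\det(e^{z_iu_j})$, with a factor independent of $u$. Both sides of (8) then equal $\det(Z)\Delta\bar F$. For fixed $u$, the difference of the two sides is a compactly supported distribution applied to $F$. Its Laplace transform vanishes, so it is zero.

*Integrating.* Integrate (8) over the box $\prod_{i=1}^d[t_{i-1},t_i]$, on which $\Delta\ge0$. The left side becomes a signed sum over corners. Corners with a repeated coordinate contribute zero. The others are the vectors $t_{-j}$ obtained by omitting $t_j$, and they have sign $(-1)^j$. Integrating the rows of the Vandermonde determinant gives $\int\Delta(u)\,du=\Delta(t_0,\dots,t_d)/d!$. Lemma 3 now yields

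$$\Big|\sum_{j=0}^d(-1)^j\Delta(t_{-j})F_j\Big|\le\frac{4^{-d}\Delta(t_0,\dots,t_d)}{t_0t_1\cdots t_{d-1}}.$$

Let $\Pi_j=\prod_{l\ne j}|t_j-t_l|$, so that $\Delta(t_{-j})=\Delta(t_0,\dots,t_d)/\Pi_j$. Direct calculation gives

$$\Pi_0=A^d(d!)^2,\qquad\Pi_j=\tfrac12A^d(d-j)!\,(d+j)!\ge\tfrac12\Pi_0\quad(j\ge1).$$

Also $t_0\cdots t_{d-1}\ge A^{d-1}((d-1)!)^2$. Therefore

$$\Big|F_0+\sum_{j=1}^d(-1)^j\frac{\Pi_0}{\Pi_j}F_j\Big|\le Ad^24^{-d},$$

which proves Proposition 1. ∎

### C Proof of Theorem 2

Given a distributed learner, define one *trial* as follows. Draw $b$ from the seed. Each machine converts its vectors into examples by (2), and the further party converts one vector into a test pair $(x,y)$. Given $\Sigma$ and $b$, the law of the examples belongs to $\mathcal G_d$, because $I\preceq C+bb^\top\preceq2Ad^2I$.

Run the learner. Write $[\cdot]$ for clipping to $[-2,2]$. The further party then writes a bit that equals 1 with probability

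$$\tfrac12+\tfrac18[y][\hat f(x)].$$

We estimate the probability of a 1 for any fixed $U$.

*Instance 0.* In (3),

$$\mathbb Es=10^8\sum_{j\ge1}t_j^{-1}\le2\cdot10^{-4}.$$

Given $|y|$ and $b$, the two signs of $y$ produce laws of $x$ at total variation distance at most $|y|\sqrt s$. Hence

$$\big|\mathbb E[y][\hat f(x)]\big|\le4\,\mathbb E|y|\sqrt s<0.06.$$

The bit equals 1 with probability at most $0.51$.

*Instance $j\ge1$.* Now $C$ has a two-dimensional eigenspace with eigenvalue 1. The fraction of $\|b\|^2$ in this space has law $\mathrm{Beta}(1,d-1)$, so it is below $u$ with probability at most $du$. Thus $s\ge10^4$ with probability at least $1-10^{-4}$. For such $b$, the risk guarantee and (3) give $\mathbb E(y-\hat f(x))^2\le1/2+10^{-4}$. Clipping is a contraction and $\mathbb E[y]^2>0.92$, so

$$2\,\mathbb E[y][\hat f(x)]\ge\mathbb E[y]^2-\mathbb E(y-\hat f(x))^2>0.4.$$

The bit equals 1 with probability at least $(1-10^{-4})\cdot0.525>0.52$.

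Run $L=\mathcal O(\log d)$ trials with the same $\Sigma$ and with fresh parties, vectors, and seeds. Accept if the fraction of ones is below $0.515$. Given $U$, the trials are independent. By Hoeffding's inequality, we can choose $L$ so that

$$F_0\ge\tfrac78,\qquad F_j\le\frac1{8d}\quad(j\ge1).$$

For large $d$, this violates the conclusion of Proposition 1. The test has $L(p+1)$ parties and writes at most $L(S+1)$ bits. Consequently $4L^2p(S+d)>c_0d^2$, which proves (a).

For (b), cut the stream into $p=\mathcal O(N/d)$ blocks of at most $c_0d$ examples. By (1) and (a),

$$\frac{N^2PB}{d^2}+N=\Omega\Big(\frac{d^2}{\log^2d}\Big).$$

Since $PB\ge1$, the claim follows whichever term is larger. ∎

### D Proof of Theorem 3

We place a rescaled Gaussian problem on an event of small probability $q$. Set

$$\epsilon'=\epsilon/7,\qquad\beta=2\zeta\epsilon',\qquad d=\lfloor m^{\nu-\epsilon'}\rfloor,\qquad q=\frac{m^{1+\beta}}N.$$

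Then $\beta<\epsilon'$ and $q=m^{2\zeta(\epsilon'-1/\gamma)}<1$. Also set

$$D=2d,\qquad\kappa=2Ad^2,\qquad\ell=\log N,\qquad\tau=\frac1{4\kappa}\min\Big\{\frac1D,\ \frac{D^{-1/\gamma}}q\Big\}.$$

*The distributions.* Take a law in $\mathcal G_d$ with regression function $f(x)=\langle\theta,x\rangle$. Then $\|\theta\|^2\le\mathbb Ef(x)^2\le1$. Call a pair $(x,y)$ *regular* if

$$\|x\|^2\le4D\kappa,\qquad|f(x)|\le\ell/2,\qquad|y-f(x)|\le\ell/2.$$

This fails with probability at most $e^{-D/2}+4e^{-\ell^2/8}$, which decays faster than any power of $N$. The noise is symmetric and independent of $x$, so conditioning on regularity preserves the regression function.

Define $\rho$ as follows. With probability $1-q$, output $(0,0)$. With probability $q$, draw $(x,y)$ conditioned on regularity and output $(\sqrt\tau\,x,\ y/\ell)$. The inputs lie in $\mathcal X$, and Assumption 1 holds.

The operator $\mathcal T$ has rank at most $D$ and trace at most $4q\tau D\kappa$. Hence Assumption 3 holds:

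$$\operatorname{tr}(\mathcal T(\mathcal T+uI)^{-1})\le D\min\{1,4q\tau\kappa/u\}\le D(4q\tau\kappa/u)^\gamma\le u^{-\gamma}.$$

The function $f_\rho$ is linear, with squared coefficient norm at most $1/\tau$, and $\|f_\rho\|_\rho^2\le q$. Hölder's inequality in the eigenbasis of $\mathcal L$ gives

$$\|\mathcal L^{-\zeta}f_\rho\|_\rho^2\le q^{1-2\zeta}\tau^{-2\zeta}=q\,(q\tau)^{-2\zeta}.$$

The definition of $\nu$ gives $m^{3\nu}\le\lambda^{2\zeta-1}$ and $m^{\nu(2+1/\gamma)}\le1/\lambda$. Since $q\ge\lambda^{2\zeta}$, there is a constant $c_\gamma>0$ such that

$$q\tau\ge c_\gamma\min\{\lambda^{2\zeta}d^{-3},\ d^{-2-1/\gamma}\}\ge c_\gamma\lambda m^{3\epsilon'}.$$

For large $N$, this exceeds $\lambda m^{\epsilon'}=q^{1/(2\zeta)}$. Assumption 2 follows, so $\rho\in\mathcal P(\zeta,\gamma)$.

*The reduction.* Suppose a learner as in (a) or (b) has risk at most $q/(4\ell^2)$ on all these distributions. Clip its predictions to $[-1,1]$, which does not increase the risk.

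Put $n_1=\lfloor c_0d/(4q)\rfloor$. Divide the $N$ positions into $R=\mathcal O(Nq/d)$ groups of size at most $n_1$. In (a), use consecutive blocks. In (b), merge machines greedily. This is possible because $\epsilon'+\beta<\epsilon$ implies $\lceil N/p\rceil\le n_1$ for large $N$.

We construct a learner for $\mathcal G_d$ with one machine per group, each holding $\lfloor c_0d\rfloor$ Gaussian examples. The seed marks each position independently with probability $q$. If some group has more than $\lfloor c_0d\rfloor$ marks, predict zero. This has probability at most $Re^{-\Omega(d)}$.

Otherwise, fill the marked positions with rescaled Gaussian examples and all other positions with $(0,0)$. Replace any example outside $\mathcal X\times[-1,1]$ by $(0,0)$. Run the given learner and predict $\ell\hat f(\sqrt\tau\,x)$, or zero if $\sqrt\tau\,x\notin\mathcal X$.

Given the marks, conditioning all used examples and the test pair on regularity reproduces their laws in the definition of $\rho$. The event that all of them are regular and no group overflows therefore contributes at most $(\ell^2/q)\cdot q/(4\ell^2)=1/4$ to the new risk. Its complement has probability decaying faster than any power of $N$. Predictions are bounded by $\ell$ and $\mathbb Ef(x)^4\le3$, so by Cauchy–Schwarz the complement contributes $o(1)$. The new learner has risk at most $1/2$ on $\mathcal G_d$, and Theorem 2(a) gives

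$$R(S+d)=\Omega\big(m^{2\nu-2\epsilon'}/\log^2m\big). \tag{9}$$

On the other hand, $R=\mathcal O(m^{1-\nu+2\epsilon'})$. Since $\nu>3/4$ and $\epsilon'\le1/14$, we have $Rd=\mathcal O(m^{1+\epsilon'})=\mathcal O(m^{2\nu-3\epsilon'})$. In (a), inequality (1) gives $RS\le R^2PB=\mathcal O(m^{2\nu-3\epsilon'})$. In (b), $RS=\mathcal O(m^{2\nu-5\epsilon'})$. Both cases contradict (9).

Some $\rho$ therefore gives risk greater than

$$\frac q{4\ell^2}=\frac{m^\beta}{4\log^2N}\cdot\frac mN.$$

Any $\delta\in(0,\beta\gamma/(2\zeta+\gamma))$ proves the theorem. ∎

### E Proof of Theorem 1

*The sketch.* We use the Gaussian range argument of Halko, Martinsson, and Tropp (2011). Put $m'=\lceil3m\rceil+1\le5m$. Let the seed contain a standard Gaussian matrix $G$ with $m'$ rows and countably many columns. For each $x$, the vector $Gx$ exists almost surely. Put $z=Gx/\sqrt{m'}$ if this has norm at most 2, and $z=0$ otherwise. The second case has probability at most $e^{-m'/2}$. Given $G$, define

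$$\Phi(w)=\mathbb E(\langle w,z\rangle-f_\rho(x))^2+\lambda\|w\|^2,\qquad a=\min_w\Phi(w).$$

We claim that $\mathbb E_Ga=\mathcal O(\lambda^{2\zeta})$. By Assumption 3, $\mathcal T$ has $k_0\le2m$ eigenvalues that are at least $\lambda$, and the others sum to at most $2\lambda m$. Write the projection of $f_\rho$ on the first $k_0$ eigenfunctions as $\langle\theta,x\rangle$, with $\theta$ in the leading eigenspace. Assumption 2 gives $\|\theta\|^2\le\lambda^{2\zeta-1}$ and squared projection error at most $\lambda^{2\zeta}$.

Let $G_1$ be the restriction of $G$ to that eigenspace, and take $w=\sqrt{m'}\,G_1(G_1^\top G_1)^{-1}\theta$. The inverse Wishart mean gives

$$\mathbb E\|w\|^2=\frac{m'\|\theta\|^2}{m'-k_0-1}\le5\lambda^{2\zeta-1}.$$

Before truncation, $\langle w,z\rangle-\langle\theta,x\rangle$ involves only $w$ and the independent remainder of $G$. Its mean square is at most $2\lambda m\,\mathbb E\|w\|^2/m'=\mathcal O(\lambda^{2\zeta})$. Since $|f_\rho|\le1$, truncation adds at most $e^{-m'/2}$ to $\mathbb E\Phi(w)$. This proves the claim.

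*Part (a).* Round the coordinates of $z$ to multiples of $\sqrt{\lambda/m'}$. This changes $\langle w,z\rangle$ by at most $\sqrt\lambda\|w\|$. Some linear function of the rounded features therefore has risk at most $2a$. Round the labels randomly to $\pm1$, preserving their conditional means. The sums $\sum_iz_iz_i^\top$ and $\sum_iy_iz_i$ of the rounded data can be stored or sent exactly in $\mathcal O(m^2\log N)$ bits.

Forster and Warmuth (2002) give a predictor determined by these two sums and the test features. For every distribution on $\mathbb R^{m'}\times[-1,1]$, its expected squared loss exceeds that of the best linear predictor by $\mathcal O(m'/N)$. Its risk here is $\mathcal O(\mathbb E_Ga+m/N)=\mathcal O(m/N)$.

*Part (b).* We use averaged stochastic gradients, with a decomposition as in Bach and Moulines (2013). Here $N\lambda\ge1$. Put $\eta=1/(10N\lambda)$, start from $w_0=0$, and iterate

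$$w_t=(I-\eta z_tz_t^\top-\eta\lambda I)w_{t-1}+\eta y_tz_t.$$

Predict with the average $\bar w$ of $w_0,\dots,w_{N-1}$.

Fix $G$. Let $C_z=\mathbb Ezz^\top$ and $H=C_z+\lambda I$, and let $w_*$ minimize $\Phi$. With $\|v\|_H^2=v^\top Hv$, we have $\Phi(w)=a+\|w-w_*\|_H^2$, $\|w_*\|^2\le a/\lambda$, and $\eta H\preceq I$.

Write $w_t-w_*=u_t+v_t$. Here $u_t+w_*$ is the iteration with labels $f_\rho(x_t)$, and $v_t$ is the iteration with labels $y_t-f_\rho(x_t)$. Both $u_t$ and $v_t$ satisfy a recursion $h_t=(I-\eta H)h_{t-1}+\eta\xi_t$ with martingale differences $\xi_t$. Unroll it and use $0\preceq\sum_{i<j}(I-\eta H)^i\preceq(\eta H)^{-1}$ to get

$$\mathbb E\|\bar h\|_H^2\le\frac{\|h_0\|^2}{\lambda\eta^2N^2}+\frac1{N^2}\sum_{t=1}^N\mathbb E\|\xi_t\|_{H^{-1}}^2. \tag{10}$$

For $u_t$, the bound $\|z\|\le2$ gives $\mathbb E\|\xi_t\|^2\le4(a+\mathbb E\|u_{t-1}\|_H^2)$. Hence

$$\mathbb E\|u_t\|^2\le\mathbb E\|u_{t-1}\|^2-\tfrac\eta2\mathbb E\|u_{t-1}\|_H^2+4\eta^2a.$$

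Summing gives $\sum_{t<N}\mathbb E\|u_t\|_H^2\le21Na$. By (10), $\mathbb E\|\bar u\|_H^2\le100a+88a/(N\lambda)=\mathcal O(a)$.

For $v_t$, the label noise has conditional mean zero and conditional variance at most 1. Also $(I-\eta zz^\top-\eta\lambda I)^2\preceq I-\eta zz^\top$. Induction gives

$$\mathbb Ev_tv_t^\top\preceq\eta(I-\eta C_z)+\eta^2C_z=\eta I.$$

Thus $\mathbb E\xi_t\xi_t^\top\preceq(1+4\eta)C_z$, and (10) gives $\mathbb E\|\bar v\|_H^2\le2m'/N$. The risk is at most $\mathbb E\Phi(\bar w)=\mathcal O(m/N)$.

Finally, each update is nonexpansive, and the iterates have norm $\mathcal O(N)$. Rounding their coordinates to multiples of $N^{-3}$ changes the average by $\mathcal O(1/N)$. The current iterate and the running sum then occupy $\mathcal O(m\log N)$ bits. ∎
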